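\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}

\title{Ising Models with Hidden Markov Structure:\\
The Exact Uniqueness Region for Symmetric Emission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herrera, Rozikov and Velasco introduced a two-layer Ising model of hidden and observed spins on the Cayley tree of order $k$, and found phase transitions by counting translation-invariant splitting Gibbs measures (TISGMs). We determine how far the region of phase transitions extends. For every $k\geq2$, every temperature and every symmetric emission, the Gibbs measure is unique if and only if an explicit two-dimensional map has no magnetized fixed point. Such a fixed point gives four Gibbs measures of period two.

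For $k=2$ we obtain the uniqueness region in closed form, and it coincides with the region where the TISGM is unique. For every $k\geq3$ this coincidence fails. Below an explicit temperature there is an interval of emission parameters with exactly one TISGM, which is linearly stable, and several Gibbs measures. For large $k$ we exhibit such an interval whose endpoints have ratio $k/(7\log k)$.
\end{abstract}

\section{Introduction}

In \cite{HRV} a hidden Ising configuration $s$ and an observed configuration $\sigma$ on a Cayley tree are coupled by an emission term and by the loss function $s(x)s(y)-\sigma(x)\sigma(y)$. For symmetric emission there are two parameters: $\theta=e^{2J\beta}$, and the weight $a$ of a vertex at which the layers disagree. It is proved in \cite{HRV} that there are at least three TISGMs if $a=1$ and $\max(\theta,\theta^{-1})>\frac{k+1}{k-1}$. Numerical solutions are given for $k=2$ and a few values $a\neq1$. Uniqueness among all Gibbs measures is not treated there.

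Two-layer Ising models on trees have also been studied in the physics literature. Hu, Izmailian and Oganesyan \cite{HIO} derived the homogeneous recursion and, for two ferromagnetic layers, the line on which its symmetric solution bifurcates. Albayrak \cite{Al} used recursions to draw phase diagrams for one ferromagnetic and one antiferromagnetic layer. Computations of this kind follow particular solutions and do not control arbitrary boundary conditions.

In this paper we characterize all $(\theta,a)$ for which the Gibbs measure is unique.
\begin{itemize}
\item For every $k\geq2$, non-uniqueness is equivalent to the existence of a period-two solution of a special form (Theorem \ref{main}).
\item For $k=2$, the Gibbs measure is unique if and only if $\frac13\leq\theta\leq3$ or $\min(a,a^{-1})\leq a_*$, with $a_*$ explicit (Theorem \ref{two}).
\item For $k\geq3$ and $\sinh^2(2J\beta)>6k^2/\big((k+1)^2(k^2-3k+1)\big)$, counting TISGMs misses an interval of phase transitions (Theorem \ref{gap}). On a logarithmic scale this interval can be arbitrarily long (Proposition \ref{large}).
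\end{itemize}

The difficulty is that the model is frustrated: no change of signs of the spins makes all its couplings ferromagnetic when $a\ne1$ and $\theta\ne1$. Moreover, for $k\geq3$ the threshold is in general not given by linear stability. Exact thresholds for non-monotone models with more than two states are usually delicate; see \cite{GGY}, \cite{BBR}, \cite{WXY} for the antiferromagnetic Potts model. From \cite{GGY} we borrow the use of the two-step recursion, and from \cite{BBR} the idea of trapping the recursion in shrinking convex regions. The new point is that the model has two competing order parameters, and one of them can be treated as an arbitrary perturbation of the recursion for the other. Over one level of the tree the perturbation can act in either direction. We show that over two levels it cannot increase the order beyond that of the all-plus boundary condition.

Section 2 defines the model and Section 3 recalls the compatibility equations. Section 4 proves the uniqueness criterion. Section 5 applies it to the cases $k=2$, $k\geq3$ and large $k$. Section 6 interprets the results.

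\section{Preliminaries}

{\bf Cayley tree.} Let $\Gamma^k=(V,L)$, $k\geq2$, be the tree in which all vertices have degree $k+1$. Fix a root $x^0$. We write $W_n$ and $V_n$ for the sphere and the ball of radius $n$ around $x^0$, and $S(x)$ for the set of direct successors of $x$. A vertex is even or odd according to its distance from $x^0$.

{\bf The model.} For $s,\sigma\in\{-1,1\}^V$ the Hamiltonian of \cite{HRV} is
\begin{equation}\label{H}
H(s,\sigma)=-J\sum_{\langle x,y\rangle}\big(s(x)s(y)-\sigma(x)\sigma(y)\big)-\sum_{x\in V}\ell(\sigma(x)|s(x)).
\end{equation}
We assume that the emission is symmetric: $\ell(1|1)=\ell(-1|-1)$ and $\ell(1|-1)=\ell(-1|1)$. This is the case $a=b$, $c=1$ of \cite{HRV}. At inverse temperature $\beta$ put
$$\theta=e^{2J\beta},\qquad a=e^{\beta(\ell(-1|1)-\ell(1|1))}.$$
Call $x$ a mismatch if $s(x)\neq\sigma(x)$. Up to a constant, a mismatch has weight $a$ and any other vertex has weight $1$. An edge $\langle x,y\rangle$ has weight $\theta^{s(x)s(y)}$ if exactly one of its ends is a mismatch, and weight $1$ otherwise.

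Exchanging the layers replaces $\theta$ by $\theta^{-1}$, and $\sigma\mapsto-\sigma$ replaces $a$ by $a^{-1}$. For $\theta=1$ the vertices are independent. So, unless stated otherwise, we assume
$$\theta>1,\qquad 0<a\leq1.$$

{\bf Notation.} Put
$$j=\log\theta,\quad C=\cosh j,\quad D=\sinh j,\quad
g(t)=\frac{1+Ct}{C+t},\quad
\rho(t)=\frac{tg'(t)}{g(t)}=\frac{D^2t}{(C+t)(1+Ct)}.$$
The function $g$ increases from $1/C$ to $C$ on $(0,\infty)$, and $g(1/t)=1/g(t)$. The function $\rho$ increases on $(0,1]$, and $\rho(1/t)=\rho(t)$.

A \emph{pair} is a vector $z=(z_+,z_-)\in(0,\infty)^2$. Its \emph{ratio} is $z_+/z_-$, and we write
$$\bar z=\tfrac12(z_++z_-),\qquad \hat z=\tfrac12(z_+-z_-).$$
Products and powers of pairs are taken coordinatewise.

\section{The compatibility equations}

Let $H_n$ be the restriction of (\ref{H}) to $V_n$, and consider the distributions
$$\mu_n(s,\sigma)=Z_n^{-1}\exp\Big\{-\beta H_n(s,\sigma)+\sum_{x\in W_n}h_{s(x),\sigma(x),x}\Big\}.$$
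If they are compatible, they define a \emph{splitting Gibbs measure} (SGM). Introduce the pairs
$p_x=(e^{h_{1,1,x}},e^{h_{-1,-1,x}})$ and $q_x=a\,(e^{h_{1,-1,x}},e^{h_{-1,1,x}})$.
Summing over the spins on $W_n$ shows (\cite[Theorem 1]{HRV}) that compatibility holds if and only if for each $x\neq x^0$ there is $c_x>0$ with
\begin{equation}\label{rec}
p_{x,\pm}=c_x\prod_{y\in S(x)}(\bar p_y+C\bar q_y\pm D\hat q_y),\qquad
q_{x,\pm}=c_x\,a\prod_{y\in S(x)}(\bar q_y+C\bar p_y\pm D\hat p_y).
\end{equation}
We identify solutions whose vectors $(p_x,q_x)$ are proportional at every vertex. Distinct solutions give distinct measures, since $(p_y,q_y)$ can be read off from the conditional law at $y$ given the spins at its predecessor. Constant solutions give the TISGMs.

Every extreme Gibbs measure is an SGM, and every Gibbs measure is a mixture of extreme ones \cite[Theorems 12.6, 12.12 and 7.26]{Ge}. Hence \emph{the Gibbs measure is unique if and only if (\ref{rec}) has exactly one solution}.

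{\bf The symmetric solution.} For a constant solution, $\hat p$ and $\hat q$ have the same sign. If they vanish, then $p=(1,1)$ and $q=(w,w)$, where $w\in(0,1]$ is the unique root of
$$a=w\,g(w)^k.$$
From now on $\gamma=g(w)$ and $\rho=\rho(w)$. In the coordinates $(\log(\bar q/\bar p),\hat p/\bar p,\hat q/\bar q)$, the linearization of the homogeneous recursion at this solution is
\begin{equation}\label{lin}
(t_1,t_2,t_3)\mapsto\Big(-k\rho\,t_1,\ \frac{kDw}{1+Cw}\,t_3,\ \frac{kD}{C+w}\,t_2\Big),
\end{equation}
with eigenvalues $-k\rho$ and $\pm k\sqrt\rho$. We have
\begin{equation}\label{stab}
k^2\rho\leq1\quad\Longleftrightarrow\quad w+\frac1w\geq\Omega:=\frac{(k^2-1)D^2-2}{C}.
\end{equation}
If $\theta\leq\frac{k+1}{k-1}$, then $\Omega\leq2$ and (\ref{stab}) holds for all $a$. Otherwise it holds exactly for $a\leq a_*$, where
\begin{equation}\label{astar}
a_*=w_*\,g(w_*)^k,\qquad w_*=\tfrac12\big(\Omega-\sqrt{\Omega^2-4}\big).
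\end{equation}
This curve is the analogue of the bifurcation line of \cite{HIO}.

{\bf Staggered solutions.} For $X\geq1$ define maps of pairs by
$$T_X(z)_\pm=\frac{X+C\bar z\pm D\hat z}{\sqrt{\bar z^2+2CX\bar z+X^2+D^2}},\qquad
T(z)_\pm:=T_1(z)_\pm=\frac{2+\theta z_\pm+\theta^{-1}z_\mp}{2C+z_++z_-}.$$
The map $T$ is projective, so it maps segments to segments. Also $\overline{T(z)}=g(\bar z)$ and $\theta^{-1}<T(z)_\pm<\theta$. For a solution of (\ref{rec}) put
$$P_x=\frac{p_x}{\sqrt{q_{x,+}q_{x,-}}},\quad Q_x=\frac{q_x}{\sqrt{p_{x,+}p_{x,-}}},\quad
X_x=\frac{\bar p_x}{\sqrt{p_{x,+}p_{x,-}}},\quad Y_x=\frac{\bar q_x}{\sqrt{q_{x,+}q_{x,-}}}.$$
Then $X_x,Y_x\geq1$. Since $(\bar q+C\bar p)^2-D^2\hat p^2=\bar q^2+2C\bar p\bar q+\bar p^2+D^2p_+p_-$, equations (\ref{rec}) give
\begin{equation}\label{PQ}
P_x=a^{-1}\prod_{y\in S(x)}T_{X_y}(Q_y),\qquad Q_x=a\prod_{y\in S(x)}T_{Y_y}(P_y).
\end{equation}
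Setting all $X_y,Y_y$ equal to $1$ leads to the system
\begin{equation}\label{stag}
P=a^{-1}T(Q)^k,\qquad Q=a\,T(P)^k,
\end{equation}
which is a fixed point equation for the single pair $Q$. We call a solution \emph{magnetized} if $Q_+\neq Q_-$.

A solution of (\ref{stag}) gives a solution of (\ref{rec}): take $(p_x,q_x)=((1,1),Q)$ at even vertices and $(p_x,q_x)=(P,(1,1))$ at odd vertices. We may also exchange even with odd, and $+$ with $-$. Thus a magnetized solution gives four distinct SGMs of period two, which we call \emph{staggered}.

\section{Staggered Gibbs measures and uniqueness}

\subsection{An order on pairs}

\begin{defn}
We write $z\preceq\zeta$ if $z_+\leq\zeta_+$ and $z_+/z_-\leq\zeta_+/\zeta_-$. For $\zeta_+\geq\zeta_-$ and $0<\lambda\leq1$ we put
$$K_\lambda(\zeta)=\{z:\ z_+/z_-\leq\zeta_+/\zeta_-,\ \ z_+-\lambda z_-\leq\zeta_+-\lambda\zeta_-\}.$$
\end{defn}

The order $\preceq$ is compatible with products. The projective change of coordinates $z\mapsto(z_-/z_+,1/z_+)$ turns it into the reversed coordinatewise order. So the pairs lying below some point of a given convex set form a convex set. Moreover,
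\begin{equation}\label{wedge}
z\in K_\lambda(\zeta)\quad\Longleftrightarrow\quad z\preceq\zeta+\varepsilon(\lambda,1)\ \text{ for some }\varepsilon\geq0.
\end{equation}
For ``$\Rightarrow$'' take $\varepsilon=\max(0,(z_+-\zeta_+)/\lambda)$. For ``$\Leftarrow$'' note that the ratio of $\zeta+\varepsilon(\lambda,1)$ lies between $\lambda$ and $\zeta_+/\zeta_-$, and write $z_+-\lambda z_-=z_+(1-\lambda z_-/z_+)$. Thus $K_\lambda(\zeta)$ is convex and closed downwards.

\begin{lemma}\label{order}
Let $\zeta_+\geq\zeta_-$ and $X\geq1$.
\begin{itemize}
\item[(a)] If $z\preceq\zeta$, then $T(z)\preceq T(\zeta)$.
\item[(b)] If $z\preceq\zeta$ and $\bar\zeta\geq1$, then $T_X(z)\preceq T(\zeta)$.
\item[(c)] If $z\in K_1(\zeta)$, then $T_X(z)$ lies below a point of the segment $[T(\zeta),(C,C)]$.
\item[(d)] If $\lambda=(\zeta_-/\zeta_+)^{k-1}$, then any product of $k$ elements of $K_\lambda(\zeta)$ lies in $K_1(\zeta^k)$.
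\end{itemize}
\end{lemma}

\begin{proof}
(a) With $\alpha=z_-/z_+$ and $\eta=2/z_+$ we have
$$\frac{T(z)_-}{T(z)_+}=\frac{\eta+\theta^{-1}+\theta\alpha}{\eta+\theta+\theta^{-1}\alpha},\qquad
\frac1{T(z)_+}=\frac{C\eta+1+\alpha}{\eta+\theta+\theta^{-1}\alpha}.$$
Both expressions increase in $\alpha$, and both are non-decreasing in $\eta$ when $\alpha\leq1$. Pass from $\zeta$ to $z$ by increasing first $\eta$ and then $\alpha$.

For (b) and (c), let $r=\bar z$ and let $G$ be the denominator of $T_X(z)$. Then
$$G^2-\big(C+r+\kappa(X-1)\big)^2=(X-1)\big[2(C+r)(g(r)-\kappa)+(1-\kappa^2)(X-1)\big].$$
The numerator of $T_X(z)_\pm$ is $(C+r)T(z)_\pm+(X-1)$. Therefore
\begin{equation}\label{seg}
T_X(z)\ \text{lies below a point of}\ [T(z),(\kappa^{-1},\kappa^{-1})]\quad\text{if }0<\kappa\leq\min(1,g(r)).
\end{equation}

(b) If $r\geq1$, take $\kappa=1$ in (\ref{seg}). Both $T(z)$ and $(1,1)$ lie below $T(\zeta)$, hence so does the whole segment. If $r<1$, then $G^2-(X+Cr)^2=D^2(1-r^2)>0$, so $\overline{T_X(z)}<1\leq\overline{T(\zeta)}$. The ratio of $T_X(z)$ lies between $1$ and that of $T(z)$, so it is at most that of $T(\zeta)$. These two inequalities give $T_X(z)\preceq T(\zeta)$.

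(c) By (\ref{wedge}) and (a), $T(z)$ lies below $T(\zeta+\varepsilon(1,1))$, which belongs to $[T(\zeta),(C,C)]$. The pairs lying below this segment form a convex set. Now take $\kappa=1/C$ in (\ref{seg}).

(d) By (\ref{wedge}), the product lies below a product of $k$ pairs of the form $\zeta+\varepsilon(\lambda,1)$. The latter equals $\zeta^k$ plus a non-negative combination of the pairs $(\lambda^i\zeta_+^{k-i},\zeta_-^{k-i})$, $1\leq i\leq k$. Each of these has ratio at most $1$, so the sum lies in $K_1(\zeta^k)$.
\end{proof}

\begin{rk}
Part (b) fails without the condition $\bar\zeta\geq1$. For example, if $a<1$, then $T(w,w)=(\gamma,\gamma)$ with $\gamma<1$, while $T_X(w,w)\to(1,1)$ as $X\to\infty$. So monotonicity alone does not bound (\ref{PQ}) by (\ref{stag}).
\end{rk}

\subsection{The all-plus boundary condition}

Freezing $s=\sigma=1$ on a sphere and running (\ref{rec}) towards the root produces the sequence
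$$Q^{(0)}=a(\theta^k,\theta^{-k}),\qquad P^{(n)}=a^{-1}T(Q^{(n)})^k,\qquad Q^{(n+1)}=a\,T(P^{(n)})^k.$$
Write the ratios of $P^{(n)}$ and $Q^{(n)}$ as $e^{2ku_n}$ and $e^{2kv_n}$. Then $v_0=j$ and
\begin{equation}\label{uv}
\tanh u_n=\frac{D\bar Q^{(n)}}{1+C\bar Q^{(n)}}\tanh kv_n,\qquad
\tanh v_{n+1}=\frac{D\bar P^{(n)}}{1+C\bar P^{(n)}}\tanh ku_n .
\end{equation}
In particular $u_n,v_n>0$. Since $Q^{(1)}\preceq Q^{(0)}$, Lemma \ref{order}(a) gives $Q^{(n+1)}\preceq Q^{(n)}$ for all $n$. Hence $(P^{(n)},Q^{(n)})$ converges to a solution of (\ref{stag}).

\begin{lemma}\label{orbit}
For all $n\geq0$ we have $\bar Q^{(n)}\geq w$ and $P^{(n)}_+P^{(n)}_-\geq w^{-2}$. In particular $\bar P^{(n)}\geq1/w$.
\end{lemma}

\begin{proof}
Direct computation gives
\begin{equation}\label{prod}
T(z)_+T(z)_-=1+\frac{D^2(z_+z_--1)}{(C+\bar z)^2},\qquad C-\overline{T(z)}=\frac{D^2}{C+\bar z}.
\end{equation}
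As $a=w\gamma^k$, the second claim says $T(Q^{(n)})_+T(Q^{(n)})_-\geq\gamma^2$. By (\ref{prod}) this is equivalent to $F(Q^{(n)})\geq1$, where
$$F(z)=z_+z_-+(1-w^2)\frac{(C+\bar z)^2}{(C+w)^2}.$$

We use induction on $n$. Write $Q^{(n)}=w(\gamma\phi)^k$, where $\phi=(\theta,\theta^{-1})$ if $n=0$ and $\phi=T(P^{(n-1)})$ otherwise. Then
$$\bar\phi\geq1/\gamma,\qquad \phi_+\phi_-\geq1+(w^{-2}-1)(C-\bar\phi)^2/D^2 .$$
This is immediate for $n=0$. For $n\geq1$ it follows from (\ref{prod}) and the induction hypothesis. Jensen's inequality now gives $\bar Q^{(n)}\geq w(\gamma\bar\phi)^k\geq w$. Further, $F(w\gamma\phi)\geq F_0(\bar\phi)$, where
$$F_0(t)=w^2\gamma^2+(1-w^2)\Big[\frac{\gamma^2(C-t)^2}{D^2}+\frac{(C+w\gamma t)^2}{(C+w)^2}\Big].$$
From $C-1/\gamma=D^2w/(1+Cw)$ and $1-\gamma^2=D^2(1-w^2)/(C+w)^2$ we get $F_0(1/\gamma)=1$ and $F_0'(1/\gamma)=0$. Since $F_0$ is convex, $F_0\geq1$.

The function $t\mapsto F(w(\gamma\phi)^t)$ is a non-negative combination of exponentials, so it is convex. It equals $1$ at $t=0$ and is at least $1$ at $t=1$. Hence it is at least $1$ at $t=k$.
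\end{proof}

The next lemma is the main estimate. It controls the effect of replacing some of the factors $T(Q^{(n)})$ by the pair $(C,C)$ of Lemma \ref{order}(c).

\begin{lemma}\label{key}
Let $k^2\rho\leq1$ and $n\geq0$. Put $\psi=T(Q^{(n)})$, $\phi=T(P^{(n)})$ and $\lambda=(\phi_-/\phi_+)^{k-1}$. Then
$$T\big(a^{-1}C^i\psi^{k-i}\big)\in K_\lambda(\phi),\qquad i=0,1,\dots,k.$$
\end{lemma}

\begin{proof}
Put $r=\bar Q^{(n)}$, $\Delta=\hat Q^{(n)}$, $u=u_n$, $v=v_{n+1}$, $U=ku$ and $m=(k-1)u$. Write $P=P^{(n)}=\omega^{-1}(e^U,e^{-U})$ and $N=\cosh U+C\omega$. Lemma \ref{orbit} gives $\omega\leq w\leq r$, and (\ref{uv}) gives $v\leq U$. From the definition of $T$,
\begin{equation}\label{f1}
\tanh u=\frac{D\Delta}{1+Cr},\qquad C-\psi_\pm=\frac{D(D\mp\Delta)}{C+r},\qquad
\phi_\pm=\frac{\omega+\cosh(U\pm j)}{N},
\end{equation}
\begin{equation}\label{f2}
\theta-\phi_\pm=\frac DN\big(e^{\mp U}+\omega\theta\big),\qquad
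\phi_\pm-\theta^{-1}=\frac DN\big(e^{\pm U}+\omega\theta^{-1}\big).
\end{equation}

{\sl Reduction to one inequality.} The set $K_\lambda(\phi)$ is cut out by the two inequalities $e^t(z_+-\phi_+)\leq e^{-t}(z_--\phi_-)$ with $t=-v$ and $t=(k-1)v$. Substitute $T(z)$ for $z$ and clear the denominator. We obtain an affine inequality in $z$, with equality at $z=P$. By (\ref{f2}) it reads
$$\alpha_+(z_+-P_+)\leq\alpha_-(z_--P_-),\qquad
\alpha_\pm=e^{\mp U}+\omega(C\pm D\tau)>0,\quad\tau=\tanh t .$$
We must check it for $z=Pb^i$, where $b_\pm=C/\psi_\pm$ and $b_->\max(1,b_+)$. If $b_+\leq1$ it is obvious. So assume $b_+>1$, that is, $\Delta<D$. Since $1+b_++\dots+b_+^{i-1}\leq1+b_-+\dots+b_-^{i-1}$, it suffices to take $i=1$. By (\ref{f1}) the inequality becomes
\begin{equation}\label{star}
B_1(D-\Delta)\leq B_2(D+\Delta),
\end{equation}
where
$$B_1=e^{-u}+\omega e^m(C+D\tau),\qquad B_2=e^u+\omega e^{-m}(C-D\tau).$$
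Increasing $\tau$ makes (\ref{star}) stronger, and $t\leq(k-1)U=km$. So we may take $\tau=\tanh km$.

{\it Case: $k=2$ or $U\leq5/2$.} We first show that
\begin{equation}\label{M}
\sinh m+\tanh(km)\cosh m\leq(k^2-1)\sinh u.
\end{equation}
For $k=2$ this follows from $\tanh2u\leq2\tanh u$. For $k\geq3$ we show that the left side, which equals $\sinh((k+1)m)/\cosh km$, is at most $\xi:=(k+1)m=(k^2-1)u$. If $\xi\leq3/2$, then
$$\sinh\xi\leq\xi(1+\xi^2/5)\leq\xi\cosh(3\xi/4)\leq\xi\cosh km.$$
If $\xi\geq3/2$, we bound the left side of (\ref{M}) by $e^m$. The inequality $e^m\leq(k+1)m$ holds at $m=\frac3{2(k+1)}$, because $e^{3/8}<3/2$. It also holds at $m=2$ for $k=3$, and at $m=5/2$ for $k\geq4$. By convexity it holds in between. This covers our range, since $m\leq\frac{5(k-1)}{2k}$.

By (\ref{M}), $D<C$ and $m\geq u$,
$$\tfrac12(B_1-B_2)\leq\big((k^2-1)C\omega-1\big)\sinh u,\qquad
\tfrac12(B_1+B_2)\geq(1+C\omega)\cosh u .$$
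Inequality (\ref{star}) says $D(B_1-B_2)\leq\Delta(B_1+B_2)$, and $D\Delta\geq(1+C\omega)\tanh u$ by (\ref{f1}). So it follows from
$$D^2\big((k^2-1)C\omega-1\big)\leq(1+C\omega)^2.$$
This is equivalent to $k^2\rho(\omega)\leq1$, which holds because $\omega\leq w\leq1$.

{\it Case: $k\geq3$ and $U>5/2$.} For (\ref{star}) it suffices that $\omega e^m\theta D\leq2(D\sinh u+\Delta\cosh u)$. By $P=a^{-1}\psi^k$ and (\ref{f1}),
$$\omega e^m=\frac{a\psi_-^{1-k}}{\sqrt{\psi_+\psi_-}},\qquad
D\sinh u+\Delta\cosh u=\frac{C\Delta}{\sqrt{\psi_+\psi_-}} .$$
Put $\Lambda=\sinh U/N$ and $\delta=D/\theta\in(0,\frac12)$, so that $C/\theta=1-\delta$. Since $a\phi^k=Q^{(n+1)}\preceq Q^{(n)}$, (\ref{wedge}) gives
$$2\Delta\geq a(\phi_+^k-\phi_-^k)\geq a\phi_+^{k-1}(\phi_+-\phi_-)=2aD\Lambda\phi_+^{k-1}.$$
Therefore it suffices to prove
\begin{equation}\label{last}
2(1-\delta)\Lambda\,(\phi_+\psi_-)^{k-1}\geq1.
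\end{equation}

By (\ref{stab}), $(k^2-1)D^2w\leq C+2w+Cw^2\leq2(C+1)$. Hence $(C-1)w\leq\frac14$ and $C\omega\leq\frac54$. As $\sinh\frac52>6$, we get $\Lambda^{-1}-1=(e^{-U}+C\omega)/\sinh U\leq\frac14$, so $\Lambda\geq\frac45$. By (\ref{f2}) and $\theta\leq2C$,
$$\phi_+/\theta\geq1-2\delta(1-\Lambda)\geq1-\tfrac25\delta.$$
From $\Delta\leq r$ and $\Delta<D$ we get $\frac{D+\Delta}{C+r}\leq\frac{D+\Delta}{C+\Delta}\leq\frac{2D}\theta$. So (\ref{f1}) gives $\theta\psi_-\geq C\theta-2D^2=1+\delta$. Thus $\phi_+\psi_-\geq(1+\delta)(1-\frac25\delta)\geq1+\frac25\delta$. The left side of (\ref{last}) is at least
$$\tfrac85(1-\delta)\big(1+\tfrac45\delta\big)\geq\tfrac85\cdot\tfrac7{10}>1.$$
This completes the proof.
\end{proof}

\subsection{Arbitrary boundary conditions}

\begin{pro}\label{comp}
If $k^2\rho\leq1$, then every solution of (\ref{rec}) satisfies $Q_x\in K_1(Q^{(n)})$ for all $x\neq x^0$ and $n\geq0$. Consequently $|\log(q_{x,+}/q_{x,-})|\leq2kv_n$.
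\end{pro}

\begin{proof}
Every pair lies below some $\zeta$ with $\zeta_+\geq\zeta_-$ and $\bar\zeta\geq1$. So Lemma \ref{order}(b) gives $T_X(z)\preceq(\theta,\theta^{-1})$ for all $z$ and $X$. By (\ref{PQ}), and without any condition on $\rho$,
\begin{equation}\label{top}
Q_x\preceq Q^{(0)}.
\end{equation}
This settles $n=0$.

Suppose the claim holds for $n$, and use the notation of Lemma \ref{key}. Let $y\in S(x)$. By (\ref{PQ}) and Lemma \ref{order}(c), we have $P_y\preceq\zeta$, where $a\zeta$ is a product of $k$ points of $[\psi,(C,C)]$. Expanding the product shows that $\zeta$ is a convex combination of the pairs $a^{-1}C^i\psi^{k-i}$.

Each of these pairs has ratio at least $1$. By Jensen's inequality and Lemma \ref{orbit}, its mean is at least $a^{-1}C^i\gamma^{k-i}\geq1/w\geq1$. So Lemma \ref{order}(b) gives $T_{Y_y}(P_y)\preceq T(\zeta)$. Since $T$ is projective and $K_\lambda(\phi)$ is convex, Lemma \ref{key} gives $T(\zeta)\in K_\lambda(\phi)$. Hence $T_{Y_y}(P_y)\in K_\lambda(\phi)$ for all $y\in S(x)$. By (\ref{PQ}) and Lemma \ref{order}(d), $Q_x\in K_1(a\phi^k)=K_1(Q^{(n+1)})$.

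In particular $q_{x,+}/q_{x,-}\leq e^{2kv_n}$. The lower bound follows because (\ref{rec}) is invariant under exchanging $+$ and $-$.
\end{proof}

\begin{thm}\label{main}
Let $k\geq2$, $\theta>1$ and $0<a\leq1$. The following are equivalent:
\begin{itemize}
\item[(i)] the Hamiltonian (\ref{H}) has a unique Gibbs measure;
\item[(ii)] the system (\ref{stag}) has no magnetized solution;
\item[(iii)] $v_n\to0$.
\end{itemize}
They imply $k^2\rho\leq1$. If they fail, there are at least four staggered SGMs besides the symmetric TISGM.
\end{thm}

\begin{proof}
A magnetized solution gives four staggered SGMs, so (i) implies (ii). The limit of $(P^{(n)},Q^{(n)})$ solves (\ref{stag}), so (ii) implies (iii).

Assume (iii). By Lemma \ref{orbit}, the two fractions in (\ref{uv}) are at least $Dw/(1+Cw)$ and $D/(C+w)$. Hence $\liminf v_{n+1}/v_n\geq k^2\rho$, which forces $k^2\rho\leq1$.

Take any solution of (\ref{rec}). By Proposition \ref{comp}, $\hat q_x=0$ for all $x$, and then $\hat p_x=0$ by (\ref{rec}). The numbers $w_x=\bar q_x/\bar p_x$ satisfy $w_x=a\prod_{y\in S(x)}g(w_y)^{-1}$. Let $w^-$ and $w^+$ be their infimum and supremum; both are positive and finite. Put $f=ag^{-k}$ and $f_2=f\circ f$. Since $f$ decreases, $w^+\leq f(w^-)$ and $w^-\geq f(w^+)$. Hence
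\begin{equation}\label{ff}
w^+\leq f_2(w^+),\qquad w^-\geq f_2(w^-).
\end{equation}

The only fixed point of $f_2$ is $w$, by the standard Schwarzian derivative argument \cite{Si}. Indeed, $f_2$ is a composition of M\"obius maps and $k$-th powers. So its Schwarzian derivative is negative, that is, $(f_2')^{-1/2}$ is strictly convex. If $t\neq w$ were a fixed point, then $f(t)$ would be a fixed point on the other side of $w$. Then $f_2'$ would take the value $1$ on both sides of $w$, giving $f_2'(w)>1$. But $f_2'(w)=(k\rho)^2\leq k^{-2}$.

As $f_2$ is bounded away from $0$ and $\infty$, it follows that $f_2(t)-t$ has the sign of $w-t$. So (\ref{ff}) gives $w^+\leq w\leq w^-$. Thus (\ref{rec}) has only the symmetric solution, which proves (i).
\end{proof}

\section{The uniqueness region}

\subsection{Case: $k=2$}

\begin{thm}\label{two}
Let $k=2$, and let $\theta>0$, $a>0$ be arbitrary. The Gibbs measure is unique if and only if either $\frac13\leq\theta\leq3$, or $\theta$ lies outside this interval and
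$$\min(a,a^{-1})\leq a_*=w_*\Big(\frac{1+Cw_*}{C+w_*}\Big)^2,$$
where $C=\frac12(\theta+\theta^{-1})$ and $w_*\in(0,1)$ solves $w_*+w_*^{-1}=3C-5/C$. In all other cases there are at least three TISGMs and four staggered SGMs.
\end{thm}

\begin{proof}
We may assume $\theta>1$ and $a\leq1$. By (\ref{stab}) and (\ref{astar}), the stated condition is $4\rho\leq1$.

{\it Case: $4\rho>1$.} Theorem \ref{main} gives the staggered measures. The homogeneous recursion maps the simplex of normalized vectors $(p,q)$ continuously into its interior. By (\ref{lin}), the index of the symmetric fixed point is the sign of $(1+2\rho)(1-4\rho)$, which is $-1$. The total index is $1$, so there is another fixed point. Exchanging $+$ and $-$ gives a third.

{\it Case: $4\rho\leq1$.} Let $(P,Q)$ be the limit of $(P^{(n)},Q^{(n)})$, and suppose that $\hat Q>0$. Put $r=\bar Q\geq w$ and
$$\chi(t)=\frac{1+Ct}{(C+t)^2}=\frac{g(t)(C-g(t))}{D^2},\qquad R(t)=a^{-1}g(t)^2 .$$
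By (\ref{stag}), $\hat P=2a^{-1}D\chi(r)\hat Q$ and $\hat Q=2aD\chi(\bar P)\hat P$. Hence
$$4D^2\chi(r)\chi(\bar P)=1.$$
Strict convexity of the square gives $\bar P>R(r)\geq1/w$. The function $\chi$ strictly decreases for $t\geq C-2/C$, and $2/w\geq w+1/w\geq3C-5/C\geq2C-4/C$. So $\chi(\bar P)<\chi(R(r))$.

Next let $t\geq w$ and $\omega=1/R(t)\leq w$. Note that $\rho(\omega)=\frac C{C+\omega}-\frac1{1+C\omega}\leq\frac14$. The derivative of $\log[\chi(t)\chi(R(t))]$ with respect to $\log g(t)$ is
\begin{align*}
1-\frac{1+Ct}{D^2}+\frac{2C}{C+\omega}-\frac4{1+C\omega}
&=1+4\rho(\omega)-\frac{2C}{C+\omega}-\frac{1+Ct}{D^2}\\
&\leq\frac{2\omega}{C+\omega}-\frac{1+C\omega}{D^2}
=\frac{1+C\omega}{D^2}\big(2\rho(\omega)-1\big)<0 .
\end{align*}
Therefore
$$1<4D^2\chi(r)\chi(R(r))\leq4D^2\chi(w)\chi(1/w)=4\rho\leq1,$$
a contradiction. So $v_n\to0$, and Theorem \ref{main} gives uniqueness.
\end{proof}

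For example, $a_*\approx0.005$ for $\theta=10^{\pm1}$, and $a_*\sim\frac{128}{27}\theta^{-3}$ as $\theta\to\infty$.

\subsection{Case: $k\geq3$}

\begin{lemma}\label{sub}
Suppose that there are pairs $P,Q$ with $Q_+>Q_-$ and
\begin{equation}\label{subs}
P\preceq a^{-1}T(Q)^k,\qquad Q\preceq a\,T(P)^k.
\end{equation}
Then the Gibbs measure is not unique.
\end{lemma}

\begin{proof}
We have $Q\preceq aT(P)^k\preceq Q^{(0)}$. By Lemma \ref{order}(a) and induction, $P\preceq P^{(n)}$ and $Q\preceq Q^{(n)}$ for all $n$. So $v_n$ does not tend to $0$.
\end{proof}

\begin{thm}\label{gap}
Let $k\geq3$ and
\begin{equation}\label{tri}
D^2>\frac{6k^2}{(k+1)^2(k^2-3k+1)}.
\end{equation}
Then there is $a_c\in(0,a_*)$ such that staggered SGMs exist for all $a\in(a_c,1]$. Moreover, there is $\varepsilon>0$ such that for $a\in(a_c,a_c+\varepsilon)$ the TISGM is unique and $k^2\rho<1$.
\end{thm}

For $k=3$, condition (\ref{tri}) means $\theta>3.928\ldots$

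\begin{proof}
Condition (\ref{tri}) implies $D>2k/(k^2-1)$, that is, $\theta>\frac{k+1}{k-1}$. So $a_*<1$ is defined.

{\sl Non-uniqueness near $a_*$.} Take $a=a_*$, so that $k\rho=1/k$. Put
\begin{align*}
E(t)&=\tfrac12\big((1+t)^k+(1-t)^k\big)=1+\tbinom k2t^2+O(t^4),\\
M(t)&=\tanh(k\operatorname{artanh}t)=kt\big(1-\tfrac{k^2-1}3t^2+O(t^4)\big).
\end{align*}
For small $\xi,\eta$, the implicit function theorem gives a solution $(r,R)$ near $(w,1/w)$ of
$$R=a^{-1}g(r)^kE(\xi),\qquad r=a\,g(R)^kE(\eta).$$
Up to terms of order four,
$$\log\frac rw=\binom k2\frac{\eta^2+\xi^2/k}{1-k^{-2}},\qquad
\log(Rw)=\binom k2\frac{\xi^2+\eta^2/k}{1-k^{-2}} .$$
Define $P=a^{-1}g(r)^k(1+\xi,1-\xi)^k$ and $Q=a\,g(R)^k(1+\eta,1-\eta)^k$. Then $\bar P=R$ and $\bar Q=r$. Hence $T(Q)=g(r)(1+\xi',1-\xi')$ and $T(P)=g(R)(1+\eta',1-\eta')$, where
$$\xi'=\frac{Dr}{1+Cr}M(\eta),\qquad\eta'=\frac{DR}{1+CR}M(\xi).$$

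For small $\eta>0$, use the implicit function theorem again to choose $\xi>0$ with $\xi'=\xi$. Since $k^2\rho=1$, we get $\xi^2=(w/\gamma)\eta^2+O(\eta^4)$ and
$$\log\frac{\eta'}\eta=\log\frac{\xi'\eta'}{\xi\eta}
=\frac{\log(r/w)}{1+Cw}+\frac{w\log(Rw)}{C+w}-\frac{k^2-1}3(\xi^2+\eta^2)+O(\eta^4).$$
The numbers $\frac w{C+w}$ and $\frac1{1+Cw}$ have sum $1-\rho=1-k^{-2}$ and quotient $w\gamma$. So the coefficient of $\eta^2$ is
$$\frac{(k-1)w}{6(1+w\gamma)}\Big[(k-2)\Big(w+\frac1w\Big)-(2k-1)\Big(\gamma+\frac1\gamma\Big)\Big].$$
Here $w+1/w=\Omega$, and
$$\gamma+\frac1\gamma=\frac{(1+C^2)\Omega+4C}{C\Omega+1+C^2}=\frac{(k^2-1)D^2+2k^2}{k^2C}.$$
Thus the square bracket equals
$$\frac{k-1}{k^2C}\Big((k+1)^2(k^2-3k+1)D^2-6k^2\Big),$$
which is positive by (\ref{tri}). So $\eta'>\eta$ for small $\eta>0$. As $\partial\xi'/\partial\xi<1$, a slight decrease of $\xi$ gives both $\xi'>\xi$ and $\eta'>\eta$. Then all four inequalities in (\ref{subs}) are strict, and they persist for $a$ near $a_*$.

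Let $\mathcal N$ be the set of $a\in(0,1]$ with more than one Gibbs measure. By Lemma \ref{sub} and Theorem \ref{main}, it contains a neighbourhood of $a_*$ and all of $(a_*,1]$. Put
$$a_c=\inf\{a:\ [a,1]\subset\mathcal N\}<a_* .$$
By (\ref{uv}), $\tanh v_{n+1}\leq k^2Da\theta^k\tanh v_n$, so small values of $a$ are not in $\mathcal N$. Hence $a_c>0$, and $a_c$ is not an interior point of $\mathcal N$.

{\sl Uniqueness of the TISGM near $a_c$.} Suppose that at $a=a_c$ there is a constant solution other than the symmetric one. We may assume $\hat p,\hat q>0$. Put $P=p/\bar q$ and $Q=q/\bar p$. By (\ref{rec}) and strict convexity of $t^k$,
$$P=\kappa_1a^{-1}T(Q)^k,\qquad Q=\kappa_2\,a\,T(P)^k$$
for some numbers $\kappa_1,\kappa_2\in(0,1)$. So (\ref{subs}) holds for all $a$ near $a_c$. Then $a_c$ is an interior point of $\mathcal N$, a contradiction.

Thus at $a_c$ the symmetric solution is the only constant one. Since $a_c<a_*$, we have $k^2\rho<1$, so no eigenvalue of (\ref{lin}) equals $1$. The implicit function theorem and compactness of the simplex show that the constant solution remains unique for $a$ near $a_c$.
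\end{proof}

\subsection{Case: large $k$}

\begin{pro}\label{large}
Let $k$ be sufficiently large, $\theta^2\geq12k$ and
$$\frac{7\log k}k\leq a\theta^{k+1}\leq1 .$$
Then there is exactly one TISGM, and there are at least four staggered SGMs.
\end{pro}

\begin{proof}
{\sl Constant solutions.} Suppose there is one with $\hat p,\hat q>0$. Put $r=\bar q/\bar p$, $\Delta=\hat q/\bar p$, $\pi_\pm=p_\pm/(2\bar p)$, $t=\pi_+-\pi_-$ and $z_\pm=1+Cr\pm D\Delta\geq1$. By (\ref{rec}), $\pi_\pm=z_\pm^k/(z_+^k+z_-^k)$. Hence $t=\tanh(\frac k2\log\frac{z_+}{z_-})\leq kD\Delta$. Also by (\ref{rec}), and since $D\leq C+r$,
$$\Delta=a\,\frac{(C+r+Dt)^k-(C+r-Dt)^k}{z_+^k+z_-^k}\leq a\,(2C+2r)^k\,\pi_-(\pi_+^k-\pi_-^k).$$
Combining these inequalities and dividing by $t$, we obtain
$$1\leq aD(2C+2r)^k\sum_{i=1}^kk\,\pi_-^i\pi_+^{k-i}\leq\tfrac32\,aD(2C+2r)^k.$$
Here we used $k\leq\binom ki$ for $1\le i<k$, and $k\pi_-^k\leq\frac12$. By (\ref{top}), $r\leq a\theta^k\leq\theta^{-1}$. So the right side is at most $\frac34(1+3\theta^{-2})^k\leq\frac34e^{1/4}<1$, a contradiction.

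{\sl Staggered solutions.} We show by induction that $ku_n\geq\log k$. All terms $o(1)$ refer to $k\to\infty$ and are uniform in $\theta$, $a$ and $n$. We have $Q^{(n)}=a\phi^k$ with
$$\phi=\Lambda(\theta,\theta^{-1})+\varepsilon(1,1),\qquad\varepsilon\geq0 .$$
For $n=0$ this holds with $\Lambda=1$. For $n\geq1$ it follows from the formula for $\phi_\pm$ in (\ref{f1}), with $\Lambda=\sinh U/(\cosh U+C\omega)$, $U=ku_{n-1}\geq\log k$ and $\omega\leq w$. In that case $Cw\leq aC^{k+1}\leq(C/\theta)^{k+1}=o(1)$, so
$$1-\Lambda\leq2e^{-U}(e^{-U}+Cw)=o(1/k).$$
Hence $D\hat Q^{(n)}\geq Da\Lambda^k\sinh kj=(\frac14-o(1))\,a\theta^{k+1}$. Also $1+C\bar Q^{(n)}\leq1+C/\theta=\frac32+o(1)$. Therefore
$$ku_n\geq\frac{kD\hat Q^{(n)}}{1+C\bar Q^{(n)}}\geq\Big(\frac76-o(1)\Big)\log k\geq\log k .$$
By (\ref{uv}), $v_n$ does not tend to $0$, and Theorem \ref{main} applies.
\end{proof}

\section{Interpretation of the results}

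We keep the convention $J>0$, $a\leq1$.

\begin{itemize}
\item {\bf Dependence on the boundary.} To decide whether the joint law of hidden and observed spins can depend on a distant boundary, it is enough to test the boundary condition $s=\sigma=1$. No irregular boundary condition produces a phase transition where this one does not.

\item {\bf The ordered phases.} In a staggered measure, $\mathbb E\,s(x)$ is non-zero and has the same sign at all vertices. We have $\mathbb E\,\sigma(x)=\mathbb E\,s(x)$ on one parity class and $\mathbb E\,\sigma(x)=-\mathbb E\,s(x)$ on the other. So whenever the loss function creates a phase transition, there is a phase in which the observations on every second level are biased against the hidden signal.

\item {\bf The limits of translation-invariant analysis.} For $k=2$, counting TISGMs as in \cite{HRV} finds the whole region of phase transitions. For $k\geq3$, even a complete list of TISGMs together with their linear stability does not.
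\end{itemize}

\begin{rk}
For $k\geq3$ the criterion of Theorem \ref{main} is exact, but we do not have a closed formula for the boundary of the region. We have not proved that $\mathcal N$ is always an interval, nor that $k^2\rho\leq1$ suffices for uniqueness when (\ref{tri}) fails. Asymmetric emission is not covered.
\end{rk}

\end{document}
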